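\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorema}{Theorem}
\renewcommand{\thetheorema}{\Alph{theorema}}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\SRev}{\textnormal{\textsc{SRev}}}
\newcommand{\BRev}{\textnormal{\textsc{BRev}}}
\newcommand{\DRev}{\textnormal{\textsc{DRev}}}
\newcommand{\MonRev}{\textnormal{\textsc{MonRev}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Revenue of Monotonic Mechanisms:\\ Proofs from the Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben Moshe, Hart, and Nisan proved that when $k$ goods are sold to one
additive buyer, monotonic mechanisms earn at most $k$ times the separate
revenue and at most $k$ times the bundled revenue. They deduced that for
$k\geq 2$ correlated goods the monotonic revenue can be finite while the
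optimal revenue is infinite. We give short proofs of both results that rely
on no outside theorem. The bound follows from a pointwise comparison of
payments, without Myerson's theorem or the monotonicity of the one-good
revenue. The infinite gap comes from an explicit menu indexed by the
fractions $1/1,1/2,2/2,1/3,\ldots$, whose revenue is bounded below by a
multiple of the harmonic series.
\end{abstract}

\section{Introduction}

A seller has $k$ goods and faces one buyer. The buyer's values are additive
across the goods and may be correlated, and the seller knows only their
joint distribution. With one good a posted price is optimal (Myerson 1981),
and a buyer who values the good more never pays less. With several goods he
may pay less. If he can have good 1 for a price of $1$ or good 2 for a price
of $3$, but not both, then he pays $3$ when his values are $(0,4)$ and $1$
when they are $(3,4)$. Mechanisms in which this never happens are called
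\emph{monotonic}, and Hart and Reny (2015) discovered that they do not always
achieve the optimal revenue.

Ben Moshe, Hart, and Nisan (2022; henceforth BHN) showed that the loss can be
extreme. Their main result has two parts (Theorems \ref{th:A} and \ref{th:B}
below):

\begin{quote}
$\bullet$ \textbf{Result A.} \emph{Whatever the distribution of the $k$-good
valuation $X$, the monotonic revenue is within a factor of $k$ of both the
separate and the bundled revenue:}
\[
\MonRev(X)\leq k\cdot \min \{\SRev(X),\BRev(X)\}.
\]

$\bullet$ \textbf{Result B.} \emph{If $k\geq 2$, then some $k$-good valuation
$X$ has}
\[
\MonRev(X)=1\quad \text{and}\quad \Rev(X)=\infty .
\]
\end{quote}

The purpose of this note is to simplify the proofs of both.

For Result A, BHN raise every coordinate of $X$ to $Y=\max_i X_i$ and show
that the resulting valuation has optimal revenue\footnote{A comparison with a
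dominating one-dimensional valuation appears already in Rubinstein and
Weinberg (2015, Section 4.3).} $k\cdot \Rev(Y)$. They then bound $\Rev(Y)$ by
the separate revenue, using Myerson's formula and a union bound, and by the
bundled revenue, using the monotonicity of the one-good revenue (Hart and
Nisan 2017). We keep their idea of restricting a mechanism to the diagonal,
but never pass to $\Rev(Y)$. Instead, the restricted mechanism is
\emph{itself} used to sell each good, or the bundle. Either way it collects
at least $1/k$ of the original payment from every single buyer type. This is
the whole proof, and it needs none of the one-good theory.

Most of the work behind Result B lies in the theorem that BHN quote for it:
the optimal revenue can be infinite when the bundled revenue is finite
(Briest, Chawla, Kleinberg, and Weinberg 2015 for $k\geq 3$; Hart and Nisan
2019 for $k\geq 2$). Hart and Nisan convert a sequence of allocations with
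large enough ``gaps'' into a valuation, and find such a sequence on
concentric circular arcs with suitably balanced radii and angles. Psomas,
Schvartzman, and Weinberg (2019, 2022) give further layered constructions.
We follow the gap method, and prove the part of it that we need. Our
allocations, however, lie on translates of one parabola, so that completing a
square takes the place of the estimates of angles and radii. In addition, we
bound the monotonic revenue of the example directly, by a telescoping sum.
Bypassing the bundled revenue in this way also improves the factor
$k^{2}/(2^{k}-1)$ in BHN's comparison with deterministic mechanisms to
$(k+\varepsilon )/(2^{k}-1)$, for any $\varepsilon >0$.

Section \ref{s:prelim} contains the definitions, Section \ref{s:A} the proof
of Result A, and Section \ref{s:B} the proof of Result B. The further results
of BHN, on subclasses of monotonic mechanisms, are not treated here.

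\section{Preliminaries}\label{s:prelim}

\subsection{The Model}

All definitions are those of BHN. A \emph{$k$-good random valuation} is a
random vector $X=(X_1,\ldots ,X_k)$ in $\R_+^k$, and its possible realizations
are the buyer's \emph{types}. Vectors are compared coordinatewise, and
$e:=(1,\ldots ,1)$.

A \emph{mechanism} $\mu =(q,s)$ is given by a Borel allocation function
$q:\R_+^k\to [0,1]^k$ and a Borel payment function $s:\R_+^k\to \R$. Write
$b(x):=q(x)\cdot x-s(x)$ for the payoff of type $x$. Every mechanism is
required to satisfy, for all $x,x'\in \R_+^k$,
\begin{itemize}
\item \emph{incentive compatibility} (IC): $b(x)\geq q(x')\cdot x-s(x')$;
\item \emph{individual rationality} (IR): $b(x)\geq 0$;
\item \emph{no positive transfer} (NPT):\footnote{This standing assumption of
BHN costs nothing. IC and IR give $s(x)\geq s(\mathbf{0})$ and
$b(x)\geq -s(\mathbf{0})\geq 0$. Replacing $s$ by $s-s(\mathbf{0})$ therefore
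yields NPT, preserves IC, IR, and monotonicity, and lowers no payment.}
$s(x)\geq 0$.
\end{itemize}
In particular, $s(\mathbf{0})=0$ and $0\leq b(x)\leq e\cdot x$.

The revenue of $\mu$ is $R(\mu ;X):=\mathbb{E}[s(X)]\in [0,\infty ]$, and
$\Rev(X)$ is its supremum over all mechanisms. The \emph{separate} and
\emph{bundled} revenues are
\[
\SRev(X):=\sum_{i=1}^{k}\Rev(X_i)\quad \text{and}\quad
\BRev(X):=\Rev\Big(\sum_{i=1}^{k}X_i\Big).
\]
The supremum of $R(\mu ;X)$ over \emph{deterministic} mechanisms, those with
all allocations in $\{0,1\}^k$, is denoted by $\DRev(X)$.

\subsection{Monotonicity}

A mechanism is \emph{monotonic} if $x\leq x'$ implies $s(x)\leq s(x')$, and
$\MonRev(X)$ is the supremum of $R(\mu ;X)$ over such mechanisms. For $c>0$,
the change of units that replaces $(q(x),s(x))$ by $(q(x/c),c\,s(x/c))$ shows
that
\begin{equation}
\Rev(cX)=c\,\Rev(X)\quad \text{and}\quad \MonRev(cX)=c\,\MonRev(X).
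\label{eq:scale}
\end{equation}

\section{Revenue of Monotonic Mechanisms}\label{s:A}

\begin{theorema}\label{th:A}
Every $k$-good random valuation $X$ satisfies
\[
\MonRev(X)\leq k\cdot \min \{\SRev(X),\BRev(X)\}.
\]
\end{theorema}

\begin{proof}
Let $\mu =(q,s)$ be monotonic, and for $t\geq 0$ put
\[
\hat q(t):=\frac{e\cdot q(te)}{k}\in [0,1]\quad \text{and}\quad
\hat s(t):=\frac{s(te)}{k}\geq 0.
\]
The payoff $\hat q(t')t-\hat s(t')$ is $1/k$ times what type $te$ gets in
$\mu$ by reporting $t'e$. So $(\hat q,\hat s)$ inherits IC and IR, and is a
one-good mechanism.

Every type $x$ satisfies $x\leq x_ie$ for some $i$, and also
$x\leq (\sum_i x_i)e$. Since $s$ is nondecreasing and nonnegative,
\begin{equation}
s(x)\leq k\sum_{i=1}^{k}\hat s(x_i)\quad \text{and}\quad
s(x)\leq k\,\hat s\Big(\sum_{i=1}^{k}x_i\Big).
\label{eq:pointwise}
\end{equation}
Take expectations at $x=X$. By the definition of $\Rev$ we have
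$\mathbb{E}[\hat s(Z)]\leq \Rev(Z)$ for every one-good valuation $Z$, and
hence $R(\mu ;X)\leq k\cdot \SRev(X)$ and $R(\mu ;X)\leq k\cdot \BRev(X)$.
\end{proof}

\noindent \textbf{Remarks.} The same proof gives the two refinements noted by
BHN (Section 3 and Appendix A.4 there).

\emph{(a)} In (\ref{eq:pointwise}) all goods are sold by the same one-good
mechanism, and so $\SRev$ may be replaced by the revenue of \emph{symmetric}
separate mechanisms.

\emph{(b)} Let $\Pi$ be a partition of the goods into bundles. The bundle
$B\in \Pi$ that contains a largest coordinate of $x$ satisfies
$x\leq (\sum_{i\in B}x_i)e$. Hence
$s(x)\leq k\sum_{B\in \Pi }\hat s(\sum_{i\in B}x_i)$, and so
$\MonRev(X)\leq k\sum_{B\in \Pi }\Rev(\sum_{i\in B}X_i)$.

\section{Revenue of Nonmonotonic Mechanisms}\label{s:B}

\begin{theorema}\label{th:B}
Let $k\geq 2$ and $\varepsilon >0$. Each of the following holds for some
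$k$-good random valuation $X$:
\begin{description}
\item[(i)] $\MonRev(X)=1$ and $\Rev(X)=\infty$.
\item[(ii)] $X$ takes values in $[0,1]^k$, and
$\MonRev(X)<\varepsilon \cdot \Rev(X)$.
\item[(iii)] $0<\DRev(X)<\infty$, and
$\displaystyle \MonRev(X)\leq \frac{k+\varepsilon }{2^k-1}\cdot \DRev(X)$.
\end{description}
\end{theorema}

Theorem B of BHN consists of (i), (ii), and the case $\varepsilon =k^2-k$ of
(iii).

All three examples have the same form. Take a number $M>1$ and a finite or
infinite sequence $y_1,y_2,\ldots$ in $[0,1]^k$. The associated
\emph{geometric valuation} is
\[
X=M^jy_j\quad \text{with probability}\quad
\alpha _j:=\frac{M-1}{M^{j+1}}\qquad (j=1,2,\ldots ),
\]
and $X=\mathbf{0}$ with the remaining probability (note that
$\sum_j\alpha _j\leq 1/M$). We need one upper and one lower bound. The upper
bound is the familiar telescoping computation for an equal-revenue
distribution, carried out on the diagonal.

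\begin{lemma}\label{l:upper}
Every geometric valuation $X$ satisfies $\MonRev(X)\leq k$.
\end{lemma}

\begin{proof}
Let $\mu =(q,s)$ be monotonic, and put $\beta _j:=b(M^je)/M^j\in [0,k]$. By
IC,
\[
b(Mx)\geq q(x)\cdot Mx-s(x)=Mb(x)+(M-1)s(x).
\]
Taking $x=M^je$ and dividing by $M^{j+1}$ gives
$\alpha _js(M^je)\leq \beta _{j+1}-\beta _j$. Since $y_j\leq e$,
\[
R(\mu ;X)=\sum_j\alpha _js(M^jy_j)\leq \sum_j\alpha _js(M^je)
\leq \sum_j(\beta _{j+1}-\beta _j)\leq k. \qedhere
\]
\end{proof}

The lower bound is a version of the gap argument of Hart and Nisan (2019,
Proposition 7.1).

\begin{lemma}\label{l:lower}
Let $X$ be the geometric valuation given by $M$ and $(y_j)$, and put
$g_0:=\mathbf{0}$. Suppose that to each $y_j$ there correspond an allocation
$g_j\in [0,1]^k$ and a number $\gamma _j>0$ such that
\begin{equation}
(g_j-g_i)\cdot y_j\geq \gamma _j\quad \text{for all }0\leq i<j.
\label{eq:gap}
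\end{equation}
Suppose also that the sequence $p_j:=M^j\gamma _j$ is nondecreasing and, if
infinite, unbounded. Then some mechanism $\mu$ with allocations in
$\{g_0,g_1,\ldots \}$ has
\[
R(\mu ;X)\geq \Big(1-\frac{1}{M}\Big)\sum_{j\geq 1}\gamma _j.
\]
\end{lemma}

\begin{proof}
Offer each $g_j$ at the price $p_j$, where $p_0:=0$, and let every type take
the last of its best offers. This is well defined, since offer $0$ gives
payoff $0$ and each type gets a nonnegative payoff from only finitely many
offers. The resulting mechanism satisfies IC, IR, and NPT. By (\ref{eq:gap}),
the type $x=M^jy_j$ has
\[
g_j\cdot x-p_j\geq g_i\cdot x\geq g_i\cdot x-p_i\quad \text{for all }i<j.
\]
It therefore takes offer $j$ or a later one, and pays at least $p_j$.
Finally, $\alpha _jp_j=(1-1/M)\gamma _j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
(i) List the unreduced fractions $a/n$, with $1\leq a\leq n$, in the order
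\[
\frac11,\quad \frac12,\ \frac22,\quad \frac13,\ \frac23,\ \frac33,\quad \ldots
\]
If the $j$-th term is $\theta =a/n$, put
\[
y_j:=(\theta ,1),\qquad
g_j:=\Big(\theta ,\ 1-\frac{\theta ^2}{2}-\frac{1}{2n}\Big),\qquad
\gamma _j:=\frac{1}{2n^2}.
\]
Both vectors lie in $[0,1]^2$; when $k>2$, append zeros to them.

Condition (\ref{eq:gap}) holds for $i=0$ because
$g_j\cdot y_j\geq \theta ^2\geq 1/n^2$. If $1\leq i<j$ and the $i$-th term is
$\theta '=a'/n'$, then\footnote{The square arises just as it does in the
quadratic scoring rule of Brier (1950).}
\[
(g_j-g_i)\cdot y_j=\frac12(\theta -\theta ')^2
+\frac12\Big(\frac{1}{n'}-\frac1n\Big).
\]
Both summands are nonnegative. The first is at least $1/(2n^2)$ when $n'=n$,
and the second is at least $1/(2n^2)$ when $n'<n$. This proves
(\ref{eq:gap}).

Take $M=4$. The prices $p_j=4^j/(2n^2)$ are nondecreasing because $n$ at most
doubles from one term to the next, and unbounded because $n\leq j$. There are
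$n$ terms with denominator $n$, and so Lemma \ref{l:lower} gives
\[
\Rev(X)\geq \frac34\sum_{n=1}^{\infty }\frac{n}{2n^2}
=\frac38\sum_{n=1}^{\infty }\frac1n=\infty .
\]
On the other hand, $\MonRev(X)\leq k$ by Lemma \ref{l:upper}, and
$\MonRev(X)>0$, as one sees by offering the bundle at the price $1$. By
(\ref{eq:scale}), the valuation $X/\MonRev(X)$ is as required.

(ii) End the list at $N/N$. Now $X$ is bounded, $\MonRev(X)\leq k$, and
$\Rev(X)\geq \frac38\sum_{n=1}^{N}1/n$, which exceeds $k/\varepsilon$ when $N$
is large. Use (\ref{eq:scale}) to rescale $X$ into $[0,1]^k$.

(iii) Following Hart and Nisan (2019), list the sets of goods in order of
nondecreasing size, as $\emptyset =A_0,A_1,\ldots ,A_{2^k-1}$. For $j\geq 1$
let $y_j=g_j$ be the indicator vector of $A_j$, and let $\gamma _j=1$. For
$i<j$ we have $(g_j-g_i)\cdot y_j=|A_j\setminus A_i|\geq 1$, and the prices
$M^j$ increase. The mechanism of Lemma \ref{l:lower} is now deterministic,
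and so, with $M=1+k/\varepsilon$,
\[
\DRev(X)\geq \frac{k}{k+\varepsilon }\,(2^k-1).
\]
Moreover, $\DRev(X)$ is finite since $X$ is bounded, and $\MonRev(X)\leq k$ by
Lemma \ref{l:upper}.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}}

\item Ben Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for
Selling Multiple Goods,'' arXiv:2210.17150.

\item Brier, G. W. (1950), ``Verification of Forecasts Expressed in Terms of
Probability,'' \emph{Monthly Weather Review} 78, 1--3.

\item Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015),
``Pricing Lotteries,'' \emph{Journal of Economic Theory} 156, 144--174.

\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with
Multiple Items,'' \emph{Journal of Economic Theory} 172, 313--347.

\item Hart, S. and N. Nisan (2019), ``Selling Multiple Correlated Goods:
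Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic
Theory} 183, 991--1029; arXiv:1304.6116.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods:
Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10,
893--922.

\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of
Operations Research} 6, 58--73.

\item Psomas, A., A. Schvartzman, and S. M. Weinberg (2019), ``Smoothed
Analysis of Multi-Item Auctions with Correlated Values,'' \emph{ACM
Conference on Economics and Computation}; arXiv:1811.12459.

\item Psomas, A., A. Schvartzman, and S. M. Weinberg (2022), ``On Infinite
Separations Between Simple and Optimal Mechanisms,'' arXiv:2205.13039.

\item Rubinstein, A. and S. M. Weinberg (2015), ``Simple Mechanisms for a
Subadditive Buyer and Applications to Revenue Monotonicity,'' \emph{ACM
Conference on Economics and Computation}; arXiv:1501.07637.

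\end{list}

\end{document}
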